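\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{A Sharp Factor of Three for Integral-Type Event Triggering of Linear Systems with Symmetric Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral-type event trigger transmits when the accumulated prediction error passes a fixed level. This paper asks how far it is from the best causal communication scheme, when the cost is the expected accumulated error plus a price $\lambda$ per message. For discrete-time linear systems whose disturbance is conditionally symmetric after each transmission, the level $\lambda/2$ costs at most three times the optimum. The trigger does not use the disturbance law, whereas the competitor knows it and may use any encoder, estimator and controller. On this class of disturbances, no deterministic scheme chosen without knowledge of the law guarantees a smaller factor. If the disturbance must have independent symmetric terms, the lower bound is still $3$ for deterministic triggers based on error norms, and it is $2.54$ for all triggers. Among deterministic, sign-symmetric triggers that do not know the final time, the factor three determines the first transmission up to the error of one step. The upper bound extends, with explicit larger constants, to Lipschitz nonlinear systems and to continuous time with bounded, piecewise independent, symmetric disturbances.
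\end{abstract}

\section{Introduction}
Event-triggered control saves communication by letting the measured state decide when a message is sent~\cite{astrom,tabuada}. In event-triggered model predictive control (MPC), the usual rule compares the current prediction error with a threshold~\cite{lishi}. Sun, Chen and Shi~\cite{sun} use the \emph{integral} of the error norm instead, a device that had appeared in sensor sampling~\cite{miskowicz} and in nonlinear stabilization~\cite{mousavi}. They analyze dwell time, feasibility and stability, and they support the saving in communication by simulation.

This leaves a basic question: \emph{is there a sense in which the integral of the error is the right quantity to trigger on?} Dwell time does not supply one. When both rules are calibrated to the same dwell time, the integral rule never fires later than the pointwise rule from a common reset (Remark~\ref{rem:dwell}). We therefore compare the integral rule with the best scheme that could have been designed for the actual disturbance law.

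Earlier work on the trade-off between messages and error falls into two groups.

(1) \textbf{Known disturbance law.} With a fixed estimator, the optimal trigger solves a dynamic program~\cite{xu}. For scalar systems with symmetric unimodal noise, a threshold and the linear predictor are jointly optimal~\cite{lipsa,molin}. Multidimensional Gaussian systems are studied through value-of-information triggers in~\cite{soleymani}, and dynamic triggers that improve on periodic control are given in~\cite{antunes}. The work closest to ours is that of Cogill, Lall and Hespanha~\cite{cogill}. For a class of time-invariant linear systems with quadratic error and a fixed estimator, they compute from the model a policy within a factor of six of the optimum. Related performance bounds for unstable systems appear in~\cite{lilemmon}. To our knowledge, six is the best earlier system-independent factor for an explicit multidimensional trigger.

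(2) \textbf{Arbitrary signals.} Against a competitor that knows the future, no causal rule has a constant factor~\cite{bienkowski}. This remains true when the competitor may send only the current state~\cite{usami}.

Our setting lies between these two. The law is unknown and may be nonstationary, but it is symmetric, and the competitor is causal. There are three contributions.

1) For every discrete-time linear system, stable or not, and every disturbance that is conditionally symmetric after each transmission, the integral trigger is within a factor $3$ of the best scheme (Theorem~\ref{th:upper}). This covers quadratic error and the excess cost of linear-quadratic control. For Lipschitz nonlinear systems the factor is $2+(1+\ell)\eu^{\ell}$, where $\ell$ measures the nonlinearity over one prediction horizon. Theorem~\ref{th:ct} treats the continuous-time trigger of~\cite{sun}.

2) On the same class of disturbances, no deterministic scheme improves the factor $3$, already for a planar integrator (Theorem~\ref{th:lower}). A deterministic, sign-symmetric trigger that attains it without knowing the final time must place its first transmission essentially where the integral trigger does (Theorem~\ref{th:unique}).

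3) Periodic sampling and pointwise thresholds on the same error norm have no constant factor. This holds even with optimal tuning, for a fixed two-dimensional system with bounded i.i.d.\ symmetric disturbances (Section~\ref{sec:ex}).

Balancing a running cost against a fixed charge is the rent-or-buy principle of online algorithms~\cite{karlin,dooly}. It gives factors two and three against optimal causal policies in stochastic inventory control~\cite{levi}. We combine it with a sign reflection of the kind used in L\'evy's maximal inequality. The lower bounds adapt the rent-or-buy adversaries of~\cite{karlin}. The fact that silence can carry information is well known; see, e.g.,~\cite{molin}.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:trig} describes the trigger. Section~\ref{sec:main} contains the main results. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

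\noindent\textbf{Notations:} $\norm{\cdot}$ is a fixed norm on $\mathbb{R}^n$, for instance $\norm{x}_P=\sqrt{x^\top Px}$, and also the induced matrix norm. We write $w_{<t}=(w_0,\dots,w_{t-1})$. A random element $W$ is \emph{symmetric} if $W$ and $-W$ have the same law. In discrete time, intervals are sets of integers.

\section{Problem Formulation}\label{sec:prob}
Consider, for $t=0,\dots,H-1$, the system
\begin{equation}\label{eq:plant}
x_{t+1}=A_tx_t+g_t(x_t,u_t)+w_t
\end{equation}
with known $x_0\in\mathbb{R}^n$, where $\norm{g_t(x,u)-g_t(y,u)}\le L\norm{x-y}$. The system is called \emph{linear} if $L=0$. The prediction horizon is $T\in\{1,2,\dots,\infty\}$. Let $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(s,s)=I$, and put
\begin{gather*}
M=\max_{0\le t-s<T}\norm{\Phi(t,s)},\qquad \ell=LM\min\{T,H\},\\
\kappa=(1+\ell)\eu^{\ell}.
\end{gather*}
Thus $\kappa=1$ for every linear system.

We allow a random element $\zeta$ of side information, known from the start at both ends of the channel. It may contain random seeds, or the future magnitudes of the disturbance.

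\begin{definition}\label{def:scheme}
A \emph{scheme} consists of measurable rules of the following kind.
\begin{enumerate}
\item At each $t\in(0,H]$, the sensor decides from $(\zeta,t,w_{<t})$ whether to transmit. It transmits at least once in every window $(s,s+T]\subseteq(0,H]$.
\item The receiver chooses the input $u_t$ and an estimate $\hat x_t$ from $(\zeta,t,r,w_{<r})$. Here $r\le t$ is the latest transmission instant, and $r=0$ if there is none.
\end{enumerate}
\end{definition}

A message may therefore carry the entire history, and the receiver may draw any inference from silence. Let $N$ be the number of transmissions. For a price $\lambda>0$, define
\begin{equation}\label{eq:cost}
D=\sum_{t=1}^H\norm{x_t-\hat x_t},\qquad J=\lambda\,\E N+\E D.
\end{equation}
We study one scheme, with transmission instants $t_1<t_2<\cdots$. We put $t_0=0$, and $t_k=\infty$ if $k>N$. A \emph{competitor} is any other scheme, run on its own copy of~\eqref{eq:plant} with the same $(\zeta,w)$. Its quantities carry a prime. The infimum of $J'$ over all competitors is $J^*$. It depends on the law of $(\zeta,w)$.

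\begin{assumption}\label{as:sym}
For every $k$, on the event $t_k<H$, there is a random sequence $W=(W_{t_k},\dots,W_{H-1})$ such that:
\begin{enumerate}
\item $W$ is symmetric conditionally on $(\zeta,t_k,w_{<t_k})$;
\item $w_t=W_t$ for $t_k\le t<\min\{t_{k+1},H\}$.
\end{enumerate}
\end{assumption}

\begin{remark}
Suppose that, given $\zeta$, the $w_t$ are independent and symmetric. Then Assumption~\ref{as:sym} holds for every scheme, with $W$ equal to the future of $w$, because $t_k$ is a stopping time. No density, moment or stationarity condition is needed. The assumption also admits disturbances that are correlated between transmissions, and disturbances whose size reacts to the transmissions.
\end{remark}

\section{Integral-Type Event-Triggered Scheme}\label{sec:trig}
\subsection{Predictive Loop and Triggering Mechanism}
In a \emph{predictive loop}, the state is sent at each $t_k$. The controller then fixes the inputs to be used until $t_{k+1}$ and forms the nominal prediction
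\[
\hat x_{t_k|k}=x_{t_k},\qquad
\hat x_{t+1|k}=A_t\hat x_{t|k}+g_t(\hat x_{t|k},u_t).
\]
The estimate is $\hat x_t=\hat x_{t|k}$ for $t_k\le t<t_{k+1}$. It does not matter how the inputs are computed, provided that they are always defined. Any recursively feasible MPC will do.

A \emph{trigger} is the sensor rule of a predictive loop. For $t_k<t\le t_{k+1}$, let $e_t=x_t-\hat x_{t|k}$ be the error seen before the decision at $t$. The \emph{integral trigger} with level $\delta>0$ is
\begin{equation}\label{eq:trigger}
t_{k+1}=\min\Big\{t>t_k:\!\sum_{j=t_k+1}^{t}\!\norm{e_j}>\delta\ \text{ or }\ t=t_k+T\Big\}.
\end{equation}
This is the sampled form of the rule in~\cite{sun}, which is
\begin{equation}\label{eq:cttrigger}
t_{k+1}=\min\Big\{t>t_k:\int_{t_k}^{t}\norm{e}=\delta\ \text{ or }\ t=t_k+T\Big\}.
\end{equation}

\begin{remark}\label{rem:dwell}
In the setting of~\cite{sun}, $\frac{d}{dt}\norm{e}\le L\norm{e}+\rho$, where $\rho$ bounds the disturbance in the norm used. This gives $\norm{e(t_k+s)}\le\psi(s):=\rho s\eu^{Ls}$. A dwell time $\tau$ is secured there by $\delta=\int_0^\tau\psi$. The same estimate secures it for the pointwise threshold $\psi(\tau)$.

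Since $\psi'\ge L\psi+\rho$, the function $\psi^{-1}(\norm{e})$ grows at rate at most one. Hence, if $\norm{e(t^*)}=\psi(\tau)$, then $t^*\ge t_k+\tau$ and $\norm{e(t^*-s)}\ge\psi(\tau-s)$ for $0\le s\le\tau$. The integral has therefore reached $\delta$ by time $t^*$. From a common reset, rule~\eqref{eq:cttrigger} fires no later than the pointwise rule.
\end{remark}

\subsection{A Reflection Property}
A silent receiver cannot tell a disturbance from its negative. The following lemma quantifies what this costs.

\begin{lemma}\label{lem:refl}
Fix $\zeta$ and a history $w_{<s}$ for which a predictive loop has $t_k=s$. Continue the history by $+W$ and by $-W$, and mark the two runs by superscripts $\pm$. Let $s<\theta\le\min\{s+T,H\}$. Suppose that, in both runs, the loop is silent on $(s,\theta)$ and a competitor is silent on $(s,\theta]$. Put
\[
S^\pm=\sum_{t=s+1}^{\theta}\norm{e_t^\pm},\qquad
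R^\pm=\sum_{t=s+1}^{\theta}\norm{x_t'^{\pm}-\hat x_t'^{\pm}}.
\]
Then
\begin{equation}\label{eq:refl}
2\max\{S^+,S^-\}\le\kappa\,(R^++R^-).
\end{equation}
If $L=0$, the norm at time $t$ may be replaced by any convex even function $q_t$ with $q_t(0)=0$.
\end{lemma}
\begin{proof}
Let $z_t=\sum_{j=s}^{t-1}\Phi(t,j+1)W_j$ and $Z=\sum_{t=s+1}^\theta\norm{z_t}$. The loop has zero error at $s$, so variation of constants gives
\[
\norm{e_t^\pm}\le\norm{z_t}+LM\sum_{j=s+1}^{t-1}\norm{e_j^\pm}.
\]
The partial sums of $\norm{e^\pm_t}$ thus obey $S_t^\pm\le(1+LM)S_{t-1}^\pm+\norm{z_t}$. Hence
\begin{equation}\label{eq:SZ}
S^\pm\le(1+LM)^{\theta-s}Z\le\eu^\ell Z.
\end{equation}

The competitor has the same state at time $s$ in both runs. Its latest message is also the same throughout $[s,\theta]$. It therefore uses the same inputs and estimates on this interval. For $y_t=x_t'^{+}-x_t'^{-}$, variation of constants gives
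\[
2\norm{z_t}\le\norm{y_t}+LM\sum_{j=s+1}^{t-1}\norm{y_j}.
\]
Because the estimates agree, $y_t=v_t^+-v_t^-$, where $v_t^\pm$ are the competitor's errors. Summing over $t$ yields
\begin{equation}\label{eq:ZR}
2Z\le(1+\ell)(R^++R^-).
\end{equation}
Now~\eqref{eq:refl} follows from~\eqref{eq:SZ} and~\eqref{eq:ZR}.

If $L=0$, then $e_t^\pm=\pm z_t$ and $z_t=(v_t^+-v_t^-)/2$. Convexity and evenness give $2q_t(e_t^\pm)\le q_t(v_t^+)+q_t(v_t^-)$, which proves the last claim.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Performance Analysis}
\begin{theorem}[Upper bound]\label{th:upper}
Let a predictive loop use the trigger~\eqref{eq:trigger}, and let Assumption~\ref{as:sym} hold. Then, for every $\delta>0$ and every competitor,
\begin{equation}\label{eq:main}
\max\{\delta\,\E N,\ \E D\}\le2\delta\,\E N'+\kappa\,\E D'.
\end{equation}
In particular, the level $\delta=\kappa\lambda/2$ gives
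\[
J\le(2+\kappa)J^*.
\]
For a linear system this reads $J\le3J^*$ with $\delta=\lambda/2$. In that case, the norm in~\eqref{eq:cost} and~\eqref{eq:trigger} may be replaced by any convex even losses $q_t$ with $q_t(0)=0$.
\end{theorem}
\begin{proof}
Step 1: We divide both costs among the cycles of the loop. The intervals $I_k=(t_k,\min\{t_{k+1},H\}]$ with $t_k<H$ partition $(0,H]$. Define
\[
b_k=\begin{cases}\delta,&t_{k+1}\le H,\\[2pt]
\sum_{t\in I_k}\norm{e_t},&\text{otherwise}.\end{cases}
\]
By~\eqref{eq:trigger}, $b_k\le\delta$. No error is charged at a transmission instant, so the error charged on $I_k$ is at most $b_k$. Thus $\sum_kb_k\ge\max\{\delta N,D\}$.

Let $N_k'$ and $D_k'$ be the competitor's number of messages and accumulated error on $I_k$. Put $c_k=2\delta N_k'+\kappa D_k'$, and set $b_k=c_k=0$ if $t_k\ge H$. It suffices to prove $\E b_k\le\E c_k$.

Step 2: We pair each cycle with its reflection. Condition on $(\zeta,t_k,w_{<t_k})$, with $t_k=s<H$. By causality, $t_{k+1}$, $b_k$ and $c_k$ are functions of the sequence $W$ in Assumption~\ref{as:sym}. Since $W$ is symmetric, it is enough to show that, for each of its values,
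\begin{equation}\label{eq:pair}
b_k^++b_k^-\le c_k^++c_k^-.
\end{equation}
Let $\theta=\min\{t_{k+1}^+,t_{k+1}^-,H\}$. Then $(s,\theta]$ lies in both $I_k^+$ and $I_k^-$.

If the competitor transmits during $(s,\theta]$ in either run, the right side of~\eqref{eq:pair} is at least $2\delta$, and~\eqref{eq:pair} holds.

Otherwise, $\theta<s+T$ by Definition~\ref{def:scheme}, and Lemma~\ref{lem:refl} gives $c_k^++c_k^-\ge2\max\{S^+,S^-\}$. If the loop transmits at $\theta$ in one of the runs, then $S>\delta$ in that run, and~\eqref{eq:pair} follows. If it transmits at $\theta$ in neither, then $\theta=H$ and $b_k^\pm=S^\pm$, so~\eqref{eq:pair} follows again. This proves~\eqref{eq:main}.

Step 3: For $\delta=\kappa\lambda/2$, the right side of~\eqref{eq:main} equals $\kappa J'$. Hence $\lambda\,\E N\le2J'$ and $\E D\le\kappa J'$. Add these and take the infimum over competitors. For the losses $q_t$, use the last part of Lemma~\ref{lem:refl} in Step~2.
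\end{proof}

\begin{remark}
For linear systems, neither the level nor the factor depends on $H$, so the bound passes to long-run averages. Inequality~\eqref{eq:main} holds at every level. It therefore also applies when $\delta$ is dictated by the feasibility conditions of an MPC design.
\end{remark}

The theorem also bounds a control cost. Let $g_t(x,u)=B_tu$ with unconstrained inputs. For $Q\succeq0$ and $R\succ0$, let
\[
V=\E\Big[\sum_{t=0}^{H}x_t^\top Qx_t+\sum_{t=0}^{H-1}u_t^\top Ru_t\Big].
\]
Let $V_0$ be its minimum under full state feedback, attained by $u_t=K_tx_t$. Put $\Lambda_t=R+B_t^\top P_{t+1}B_t$, where $P_t$ solves the Riccati recursion.

\begin{corollary}\label{cor:lq}
Let the $w_t$ be independent, symmetric and square integrable, and let $\zeta$ be independent of them. Use $u_t=K_t\hat x_t$ and the trigger~\eqref{eq:trigger}, with level $\lambda/2$ and losses $q_t(e)=\norm{K_te}_{\Lambda_t}^2$ for $t<H$, $q_H=0$. Then every competitor satisfies
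\[
V-V_0+\lambda\,\E N\le3\,(V'-V_0+\lambda\,\E N').
\]
\end{corollary}
\begin{proof}
For any scheme of finite cost, completion of squares gives
\[
V-V_0=\sum_{t<H}\E\norm{u_t-K_tx_t}_{\Lambda_t}^2.
\]
For our loop, this is $\sum_t\E q_t(x_t-\hat x_t)$. For a competitor, redefine $\hat x_t'$ so that $K_t\hat x_t'$ is the $\Lambda_t$-orthogonal projection of $u_t'$ on the range of $K_t$. This is an admissible estimate, and $\norm{u_t'-K_tx_t'}_{\Lambda_t}^2\ge q_t(x_t'-\hat x_t')$. Now apply Theorem~\ref{th:upper}.
\end{proof}

We next turn to the continuous-time system
\begin{equation}\label{eq:ct}
\dot x=Ax+g(x,u)+\omega,\qquad\norm{\omega}\le\rho,
\end{equation}
on $[0,H]$, where $g$ is $L$-Lipschitz in $x$ and $T<\infty$. Here $M=\max_{0\le t\le T}\norm{\eu^{At}}$, $\ell=LMT$ and $\kappa=(1+\ell)\eu^\ell$. The model of~\cite{sun} is the case $A=0$. Schemes are as in Definition~\ref{def:scheme}, with finitely many real transmission instants and with $\omega|_{[0,t)}$ in place of $w_{<t}$. The sum defining $D$ becomes an integral.

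\begin{theorem}[Continuous time]\label{th:ct}
Suppose that, given $\zeta$, the restrictions of $\omega$ to the intervals $[i\Delta,(i+1)\Delta)$ are independent and symmetric. Put $\gamma=\eu^\ell M\rho T\Delta$. Then a predictive loop for~\eqref{eq:ct} with the trigger~\eqref{eq:cttrigger} and $\delta=\kappa\lambda/2+\gamma$ satisfies
\[
J\le(2+\kappa+2\gamma/\lambda)\,J^*+\delta.
\]
\end{theorem}
\begin{proof}
On the event $t_k<H$, let $\bar s$ be the first multiple of $\Delta$ with $\bar s\ge t_k$. The event $\bar s=i\Delta$ is determined by $\zeta$ and $\omega|_{[0,i\Delta)}$. Reversing the sign of $\omega$ from $\bar s$ onward therefore preserves its law, and it changes nothing up to $t_k$.

Let $\theta$ be the earlier of the two resulting values of $t_{k+1}$, and suppose $\theta\le H$. Put $z(t)=\int_{\bar s}^t\eu^{A(t-r)}\omega(r)\,dr$ for $t\ge\bar s$, and $z(t)=0$ before. Define $Z$, $S^\pm$ and $R^\pm$ as in Lemma~\ref{lem:refl}, with integrals over $[t_k,\theta]$. Then
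\[
\norm{e^\pm(t)}\le\norm{z(t)}+M\rho\Delta+LM\int_{t_k}^t\norm{e^\pm}.
\]
Gronwall's inequality gives $S^\pm\le\eu^\ell Z+\gamma$.

Suppose that the competitor is silent on $(t_k,\theta]$ in both runs. Then $\theta<t_k+T$, so $\max\{S^+,S^-\}=\delta$, and hence $2Z\ge(1+\ell)\lambda$. The competitor uses the same inputs and estimates in both runs. The difference $y$ of its two states satisfies $2\norm{z(t)}\le\norm{y(t)}+LM\int_{t_k}^t\norm{y}$. Integration gives~\eqref{eq:ZR}, so $R^++R^-\ge\lambda$.

Thus, silent or not, the competitor pays at least $\lambda$ on $(t_k,\theta]$ in the two runs together. Its expected cost in the $k$th cycle is therefore at least $(\lambda/2)\Pr(t_{k+1}\le H)$. Summing over $k$ gives $\lambda\,\E N\le2J^*$. The claim follows from $D\le\delta(N+1)$.
\end{proof}

\subsection{Optimality Analysis}
We now fix the scheme first and choose the disturbance law afterwards. A scheme is \emph{deterministic} if it does not use $\zeta$. A deterministic trigger is \emph{norm-based} if its decision at $t$ depends only on $t$ and $\norm{e_1},\dots,\norm{e_t}$. This includes static, time-varying, dynamic and adaptive thresholds on the error norm. A \emph{randomized} trigger may use a seed that is independent of the disturbance.

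\begin{theorem}[Lower bounds]\label{th:lower}
Consider $x_{t+1}=x_t+u_t+w_t$ in the Euclidean plane, with $T=\infty$. Let $\lambda,\rho,C>0$ and $\eta\in(0,1)$. For all sufficiently large $H$, the following statements hold, each with $\norm{w_t}\le\rho$.
\begin{enumerate}
\item For every deterministic scheme, some disturbance satisfying Assumption~\ref{as:sym} gives $J\ge(3-\eta)J^*+C$.
\item For a norm-based trigger, this disturbance can be taken to have independent symmetric terms.
\item For every trigger, possibly randomized, some disturbance with independent symmetric terms gives $J\ge(\mu-\eta)J^*+C$, where $\mu=(1-\eu^{-1/2})^{-1}>2.54$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\epsilon=\eta/20$, and take an integer $m$ with $\epsilon m\lambda\ge C+7\lambda$. Choose $0<h_1<\dots<h_m$ with
\[
\sum_{j<k}h_j\le\epsilon h_k\quad(k\le m),\qquad
\sum_{k\le m}h_k\le\tfrac12\min\{\rho,\lambda\}.
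\]
Let $\xi_1,\dots,\xi_m$ be independent fair signs. Assume $Hh_1\ge(m+1)\lambda$.

Step 1: We construct the disturbance for 1). For $k\le m$ with $t_{k-1}<H$, round $k$ is the interval $(t_{k-1},\min\{t_k,H\}]$. At time $t_{k-1}$, the inputs and the estimates $\hat x_t$ that the receiver will use during silence are already determined. Let $\bar x_t$ be the undisturbed trajectory from $x_{t_{k-1}}$ under these inputs.

Put $z_{t_{k-1}}=0$. For $t>t_{k-1}$, choose $z_t$ of length $h_k$ and orthogonal to $\bar x_t-\hat x_t$. If this difference vanishes, take $z_t=(h_k,0)$. Set
\[
W_t=\xi_k(z_{t+1}-z_t),
\]
and let $w=W$ until $t_k$. From $t_m$ onward, let $w=0$. Assumption~\ref{as:sym} holds, and $\norm{w_t}\le2h_m\le\rho$.

In round $k$ we have $x_t=\bar x_t+\xi_kz_t$. By orthogonality, the error is at least $h_k$ at every silent instant of the round. Let $\nu$ be the number of rounds, let $d_k$ be their lengths, and put $Y=\sum_{k\le\nu}h_kd_k$. Then $N\ge\nu-1$ and $D\ge Y-\lambda$, so
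\begin{equation}\label{eq:Jlow}
J\ge\lambda\,\E\nu+\E Y-2\lambda.
\end{equation}
If $N<m$, the rounds cover $(0,H]$, and $D\ge Hh_1-\lambda\ge m\lambda$. Hence we also have $J\ge m\lambda$.

Step 2: We exhibit two competitors. The first transmits at $t_{k-1}+1$ exactly when $\xi_k=-1$. Its receiver learns each sign from the message or from its absence. The disturbance and the instants $t_k$ are causal functions of the signs, so this receiver knows its state exactly. Thus $J^*\le\lambda\,\E\nu/2$.

The second competitor is a predictive loop that transmits only at $t_m$, if that instant occurs. Its error is at most $(1+\epsilon)h_k$ in round $k$, and it is zero from $t_m$ onward. Thus $J^*\le(1+\epsilon)\E Y+\lambda$.

Inserting both bounds in~\eqref{eq:Jlow} gives $J\ge(3-\epsilon)J^*-3\lambda$. Combine this with $J\ge m\lambda$, using weights $1-\epsilon$ and $\epsilon$:
\[
J\ge(3-4\epsilon)J^*+(\epsilon m-3)\lambda.
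\]
This proves 1).

For a trigger, $\bar x_t=\hat x_t$, so round $k$ consists of the single impulse $\xi_k(h_k,0)$ at time $t_{k-1}$. If the trigger is norm-based, induction on $t$ shows that the error norms and the instants $t_k$ do not depend on the signs. This proves 2).

Step 3: For 3), let $d_1,\dots,d_m$ be independent of each other, of the signs and of the seed, with
\[
\Pr(d_k\ge i)=(1-p_k)^{i-1},\qquad p_k=h_k/\lambda.
\]
Put $s_0=0$ and $s_k=s_{k-1}+d_k$. The disturbance is $\xi_k(h_k,0)$ at time $s_{k-1}$, for $k\le m$, and zero otherwise. Round $k$ is now $(s_{k-1},s_k]$.

Take $H$ so large that $m\Pr(s_m>H)\le1$. Continue the trigger beyond $H$ by letting it transmit, in each round, at the first instant later than $H$. This adds at most $\lambda$ to its expected cost.

At the $i$th instant of round $k$, the trigger knows nothing about $d_k$ except that $d_k\ge i$. Condition on the seed, the earlier rounds and $\xi_k$. There is then a number $j\le\infty$ such that the trigger is silent before the $j$th instant of the round, and transmits at that instant if it is reached. Until then its error is at least $(1-\epsilon)h_k$. The expected cost of the round is therefore at least $1-\epsilon$ times
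\[
h_k\sum_{i=1}^{j-1}(1-p_k)^{i-1}+\lambda(1-p_k)^{j-1}=\lambda.
\]
Hence the average of $J$ over $(d_k)$ is at least $(1-\epsilon)m\lambda-\lambda$.

For fixed $(d_k)$, the disturbance has independent symmetric terms. Let a competitor signal $\xi_k$ as in Step~2 when $h_kd_k>\lambda/2$, ignore the other impulses, and transmit at $s_m$ if $s_m\le H$. This gives
\[
J^*\le\lambda+\sum_{k\le m}\big(\min\{h_kd_k,\lambda/2\}+\epsilon h_kd_k\big).
\]
We have $\E h_kd_k=\lambda$ and $\Pr(h_k(d_k-1)>y)\le\eu^{-y/\lambda}$. Therefore $\E\min\{h_kd_k,\lambda/2\}\le h_k+\lambda/\mu$, and the average of $J^*$ is at most $2\lambda+m\lambda(1/\mu+\epsilon)$. The average of $J-(\mu-\eta)J^*$ is thus at least
\[
m\lambda(\eta/\mu-4\epsilon)-7\lambda\ge\epsilon m\lambda-7\lambda\ge C.
\]
Some value of $(d_k)$ achieves at least this average, which proves 3).
\end{proof}

\begin{remark}
Theorems~\ref{th:upper} and~\ref{th:lower} show that, for linear systems under Assumption~\ref{as:sym}, the minimax factor over deterministic schemes is exactly $3$. The two competitors in Step~2 explain the number. One removes all error with half of the messages. The other incurs the same error with almost no messages. A scheme can protect itself against both only by spending about $\lambda/2$ on error per message.
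\end{remark}

Theorem~\ref{th:unique} turns this observation into a statement about each error path. A trigger is \emph{sign-symmetric} if its first transmission instant is the same for $w$ and $-w$.

\begin{theorem}[Necessity of the integral]\label{th:unique}
Fix a linear system, $T=\infty$ and $\rho>0$. Let a deterministic, sign-symmetric trigger be independent of $H$. Suppose that $J\le3J^*$ for every $H$ and every disturbance that is bounded by $\rho$ and satisfies Assumption~\ref{as:sym}. Take any sequence $w$ bounded by $\rho$ and any finite $t$ with $1\le t\le t_1$, and put $S_t=\sum_{j=1}^t\norm{e_j}$. Then:
\begin{enumerate}
\item the trigger transmits at $t$ if $S_t>\lambda/2$;
\item it does not transmit at $t$ if $S_t<(\lambda-\norm{e_t})/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For any $H\le t_1$, let the disturbance be $w$ or $-w$ with equal probability. Neither run transmits before $H$, so Assumption~\ref{as:sym} holds. The error norms are the same in both runs. A competitor can stay silent. It can also report the sign, as soon as this is visible, by a message for $-w$ and by silence for $w$. Hence
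\begin{equation}\label{eq:two}
J^*\le\min\{S_H,\lambda/2\}.
\end{equation}

Suppose that the trigger transmits at $t$, and take $H=t$. Then $\lambda+S_t-\norm{e_t}=J\le3S_t$. This proves 2).

Suppose instead that it is silent at $t$, although $S_t>\lambda/2$. Replace $w_t,w_{t+1},\dots$ by vectors of norm $\rho$, with signs chosen so that $\norm{A_je_j+w_j}\ge\rho$. The triangle inequality makes this possible. If the first transmission now occurs at a finite $t_1>t$, then $H=t_1$ gives $J\ge\lambda+S_t>3\lambda/2$. If it never occurs, then $J=S_H>3\lambda/2$ for large $H$. Both cases contradict~\eqref{eq:two} and $J\le3J^*$. This proves 1).
\end{proof}

For a time-invariant system and a rule that restarts after each transmission, Theorem~\ref{th:unique} applies to every cycle. The only freedom left is a band of width $\norm{e_t}/2$ below the level $\lambda/2$.

\section{Examples}\label{sec:ex}
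Both examples are analytic. They use $\lambda=1$, $T=\infty$, zero input and an integer $a\ge4$.

\subsection{Pointwise and Periodic Triggers}
Let $A_t=\operatorname{diag}(0,1)$ and $g_t=0$, with the Euclidean norm. The disturbance is i.i.d.\ with independent symmetric coordinates in $\{0,\pm1/a\}$. The first coordinate is nonzero with probability $a^{-2}$, and the second with probability $a^{-3}$.

Transmitting after each nonzero second coordinate costs at most $2a^{-3}$ per step. By Theorem~\ref{th:upper}, the integral trigger with $\delta=1/2$ has $J\le6Ha^{-3}$.

Now consider any rule that transmits when $\norm{e_t}>\sigma$ or $t-t_k=\tau$, where $\sigma,\tau\le\infty$. This family contains the pointwise and the periodic triggers. Let $H$ be a multiple of $2a^2$, and divide time into blocks of $2a^2$ steps. A block is free of disturbance with probability
\[
\pi\ge(1-a^{-2})^{4a^2}\ge1/100.
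\]
Condition on the history at the start of a block. Let $y\in a^{-1}\mathbb{Z}$ be the second coordinate of $x_t-\hat x_t$ at that time.

If $\sigma<1/a$, every nonzero first coordinate causes a message, and the block costs at least $2$ in expectation. If the deadline $t_k+\tau$ falls in the block, the block costs at least $1$. Otherwise there are two cases.
\begin{itemize}
\item If $y\ne0$, a disturbance-free block contains a message or an accumulated error of at least $2a$.
\item If $y=0$, then with probability at least $\pi/a$ the only disturbance is one second coordinate, in the first half of the block. It causes no message, and the accumulated error is at least $a$.
\end{itemize}
In every case the expected cost of the block is at least $1/100$. Hence $J\ge H/(200a^2)$. Every such rule therefore costs at least $a/1200$ times as much as the integral trigger, and $a$ is arbitrary.

The two kinds of error have the same size but different lifetimes. The integral distinguishes them, and a threshold on the norm does not. The pointwise rule has the separate merit of bounding the peak error directly, which~\eqref{eq:cost} does not measure.

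\subsection{Zero Mean Cannot Replace Symmetry}
Let $x_{t+1}=x_t+w_t$ be scalar, and put $p=a^{-2}$. Let the $w_t$ be i.i.d., equal to $p$ with probability $1-p$ and to $p-1$ otherwise. Their mean is zero. A scheme that assumes $w_t=p$ and reports the exceptions has cost $Ha^{-2}$.

A block of $2a$ steps has no exception with probability at least $1/2$. If a predictive loop is silent in such a block, any two errors that are $a$ steps apart differ by $1/a$. The accumulated error is then at least $1$. Thus every trigger has $J\ge H/(4a)$ when $2a$ divides $H$, and no trigger has a constant factor.

\section{Conclusion and Future Work}\label{sec:concl}
For discrete-time linear systems with conditionally symmetric disturbances, the integral trigger at half the message price is within a factor three of every causal scheme. No deterministic scheme guarantees a smaller factor without knowledge of the law, and periodic sampling and thresholds on the error norm guarantee no constant factor at all. The upper bound extends to Lipschitz systems and to the continuous-time rule of~\cite{sun}.

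Two questions remain open. For independent disturbances and arbitrary randomized triggers, we have shown only that the minimax factor lies between $(1-\eu^{-1/2})^{-1}$ and $3$. For nonlinear systems, we do not know the best dependence of the factor on $\ell$.

\end{document}
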